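# The Size of Exact Formulations for Discount Auctions with Few Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a discount auction, a buyer procures $M$ distinct items from $N$ suppliers. Each supplier reduces his list prices by a percentage that depends on the number of items he wins. Kameshwaran, Benyoucef, and Xie gave an integer program for the winner determination problem and tightened it with valid inequalities. We ask how far such tightening can go when $N\ge3$ is fixed and $M$ grows. First we show that every linear description of the integer hull, with any auxiliary variables, has $\Omega((M/\log M)^N)$ inequalities. Listing all supply vectors gives a description with $O(M^N)$ inequalities, so the exponent is exactly $N$. Next we consider formulations, fixed before the bids are known, that only have to return the optimal cost for discount bids. They need $M^{N-1-\epsilon}$ inequalities for every $\epsilon>0$, however small the discounts are. Both bounds are unconditional. Finally, for bids of logarithmic precision, we solve the problem in time $O(M^{N-1+\epsilon})$. For three suppliers this exponent is optimal under the Strong Exponential Time Hypothesis.

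**Key-words:** e-procurement, discount auctions, integer programming, transportation problem, valid inequalities, extended formulations, nonnegative rank

## 1 Introduction

Suppliers in industrial procurement often reward a buyer for placing a larger order. In the *discount auctions* of Kameshwaran, Benyoucef, and Xie [12, 13], a bid lists a price for every item and a percentage discount for every number of items. In the related *total quantity discount* problem of Goossens, Maas, Spieksma, and van de Klundert [10], the price of each item may fall at its own rate as the order grows. In both models, the *winner determination problem* (WDP) of buying all items at the least cost is $\mathcal{NP}$-hard.

Two approaches to the WDP are developed in [12]. The first, *branch-on-supply*, searches over the numbers of items won by the suppliers. Once these are fixed, a transportation problem remains. The second strengthens the linear programming (LP) relaxation with $NM^2$ valid inequalities before branching. The strengthened relaxation solved most types of test problems at the root node, and further inequalities were proposed as future work. This suggests that a moderately larger formulation might replace the search over supplies altogether.

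Lower bounds on the size of linear formulations go back to Yannakakis [17]. Exponential bounds are known for the cut, traveling salesman, and matching polytopes [7, 15]. The matching bound carries over to the integer hull of the WDP if there is one supplier for every edge of a graph. With a fixed number of suppliers, however, the hull has a formulation of polynomial size, and the question is its degree. The closest results known to us concern other polytopes. Gajarský, Hliněný, and Tiwary [8] show that the degree for independent sets of size $k$ grows at least like $\sqrt k$. Conforti, Di Summa, and Faenza [6] show that the disjunctive formulation of Balas [2] for two polytopes uses an asymptotically optimal number of auxiliary variables.

In this work we determine the degree for the integer hull of the WDP. It equals $N$, so writing down the transportation problems of all supply vectors is optimal up to a factor $O(\log^N M)$. This bound already applies to formulations that are exact for total quantity discounts. Discount bids are a much smaller class of objectives, because one percentage applies to all items of a supplier. For them we prove the bound $M^{N-1-\epsilon}$, which is within a factor $M^{1+\epsilon}$ of the upper bound. The same construction, together with a faster algorithm, gives the running-time exponent for three suppliers under the Strong Exponential Time Hypothesis (SETH).

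Our rank bound adapts the entropy method of Chan, Lee, Raghavendra, and Steurer [3]; see also [9, 14]. In the matrices of [3, 14], the objective selects positions in a string held by the solution. Here each side selects positions in strings held by the other, and the sharp exponent requires that every selected position be paid for in full. For discount bids, we store several variables in one supply as residues modulo primes, a device that goes back to Stockmeyer and Meyer [16].

The paper is organized as follows. Section 2 defines the model and gives the upper bound. Section 3 constructs a matrix of large nonnegative rank. It is embedded in the integer hull in Section 4 and in discount bids in Section 5. Section 6 treats running time, and Section 7 concludes.

## 2 Discount Auctions

### 2.1 Problem Definition

We number the suppliers $0,1,\dots,n$, where $n=N-1\ge2$, and write $[D]=\{1,\dots,D\}$. For a statement $S$, the symbol $\mathbf 1[S]$ is 1 if $S$ holds and 0 otherwise. Asymptotic notation hides constants that depend on $N$ and on other parameters declared fixed.

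An *allocation* $\sigma$ assigns each item to one supplier. The *supply* $\delta_j$ is the number of items assigned to $j$. If supplier $j$ wins $i$ items, item $m$ has the *effective cost* $p_j^{im}$ there. The cost of an allocation is the sum of the effective costs of the items. We consider two classes of costs.

- The costs are *monotone* if they are positive and non-increasing in $i$. These are total quantity discounts with unit demands.
- The costs come from *discount bids* if $p_j^{im}=(1-\theta_j^i)Q_j^m$, with list prices $Q_j^m>0$ and discounts $0\le\theta_j^1\le\dots\le\theta_j^M<1$.

The integer program of [12] minimizes $\sum_{j,i,m}p_j^{im}w_j^{im}$ over binary $v,w$ subject to

$$\sum_i v_j^i\le1,\qquad \sum_m w_j^{im}=i\,v_j^i,\qquad \sum_{j,i}w_j^{im}=1. \tag{1}$$

Its solutions correspond to the allocations, and $v$ is a linear function of $w$. The *integer hull* is the convex hull of these solutions. The valid inequalities added in [12] are

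$$w_j^{im}\le v_j^i. \tag{2}$$

### 2.2 Linear Formulations

A *formulation* is a system of linear equations and inequalities in $w$ and any auxiliary variables, such that every allocation extends to a feasible point. Like (1) and (2), it depends on $N$ and $M$ but not on the bids. Its *size* is the number of inequalities. It is *exact* for $p$ if the minimum of $p\cdot w$ over the system equals the optimal cost of the WDP.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the following standard link [17].

**Lemma 1** *Let a formulation of size $R$ be exact for each member $p$ of a finite family. Let $Z_p$ be at most the optimal cost under $p$. Then the matrix with entries $\mathrm{cost}_p(\sigma)-Z_p$ has nonnegative rank at most $R+1$.*

**Proof:** By LP duality, on the feasible region $p\cdot w-Z_p$ is a nonnegative combination of the $R$ slacks and the constant 1. Evaluate this identity at a fixed feasible extension of each allocation. ∎

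### 2.3 Network Structure

Applying the construction of Balas [2] to the transportation problems of branch-on-supply gives the upper bound.

**Proposition 1** *The integer hull is the projection of a formulation of size $NM\binom{M+N-1}{N-1}=O(M^N)$.*

**Proof:** For each supply vector $\delta$, introduce a variable $\lambda_\delta$ and variables $y_{\delta j}^m\ge0$. Impose

$$\sum_\delta\lambda_\delta=1,\qquad \sum_jy_{\delta j}^m=\lambda_\delta,\qquad \sum_my_{\delta j}^m=\delta_j\lambda_\delta,\qquad w_j^{im}=\sum_{\delta:\,\delta_j=i}y_{\delta j}^m .$$

Every allocation is feasible. Conversely, if $\lambda_\delta>0$, then $y_\delta/\lambda_\delta$ lies in a transportation polytope with integer data. It is therefore a convex combination of allocations with supply vector $\delta$. ∎

## 3 A Matrix of Large Nonnegative Rank

### 3.1 The Pattern

Fix $k\ge2$, and let $\Sigma=\{0,1,*\}$ and $\Omega=\Sigma^k\times[k]$. For $y\in\Sigma^k$, let $|y|$ be the number of ones and $u=u(y)$ the number of stars. Define

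$$g(y)=(1-u)(|y|-1)+ku(u-1),\qquad f(y,j)=\mathbf 1[y_j=0]+g(y). \tag{3}$$

The function $f$ is a sum of terms, each depending on at most two of the $k+1$ coordinates of $\Omega$. A *line* of $\Omega$ is obtained by varying one coordinate and fixing the others.

**Lemma 2** *The function $f$ is nonnegative. There is a function $\Lambda:\Omega\to\mathbb R$ with a nonnegative sum on every line and with $\langle\Lambda,f\rangle=-1$.*

**Proof:** If $u=0$, then $f=\mathbf 1[y_j=0]+|y|-1\ge0$. If $u\ge1$, then $g=(u-1)(ku-|y|+1)\ge0$.

For nonzero $y\in\{0,1\}^k$, let $j(y)$ be a position at which $y$ has a one. Let $y^l$ be $y$ with position $l$ replaced by a star. Write $e(y,j)$ for the indicator function of a point of $\Omega$, and put

$$\Lambda=\sum_{y\in\{0,1\}^k}(-1)^{|y|}e(y,1)+\sum_{0\ne y\in\{0,1\}^k}\Big(\sum_{l=1}^k e(y^l,j(y))-(-1)^{|y|}e(y,j(y))\Big).$$

Consider a line in a direction $l\le k$. The first sum contributes zero to it. In each bracket, the only possible negative value is $-1$ at $(y,j(y))$, and a line through that point also contains $(y^l,j(y))$. So the line sum is nonnegative. On a line in the last direction, the two signed terms belonging to a nonzero $y$ cancel, and all other terms are positive.

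Since $k\ge2$, the alternating sum of an affine function over $\{0,1\}^k$ vanishes. The function $f(\cdot,1)$ is affine there, so the first sum contributes nothing to $\langle\Lambda,f\rangle$. Also $f(y^l,j(y))=0$ and $f(y,j(y))=|y|-1$. Hence

$$\langle\Lambda,f\rangle=-\sum_{y\ne0}(-1)^{|y|}(|y|-1)=-1.\qquad∎$$

In particular, $f$ is not a sum of nonnegative functions that each ignore some coordinate. We now hide the coordinates in long strings.

### 3.2 The Rank Bound

Let $1\le E\le D$. The matrix $H(k,D,E)$ is defined as follows.

- A row $(A,m)$ consists of strings $A_1,\dots,A_k\in\Sigma^D$ and an index $m\in[E]$.
- A column $(x,z)$ consists of indices $x\in[D]^k$ and a string $z\in[k]^E$.
- The entry is $f(A[x],z_m)$, where $A[x]=(A_1(x_1),\dots,A_k(x_k))$.

**Lemma 3** *There are $\gamma_k,c_k>0$ such that the following holds for all large $D$ and all $1\le E\le D$. Every nonnegative matrix whose entries are within $\gamma_k$ of those of $H(k,D,E)$ has nonnegative rank at least*

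$$c_k\,\frac{D^kE}{(\log D)^{k+1}}.$$

**Proof:** Let $\|\Lambda\|$ be the $\ell_1$-norm of $\Lambda$. Put $\gamma_k=1/(2\|\Lambda\|)$ and $C=\max f+\gamma_k\ge1$. Write the matrix as $\sum_{r=1}^R\alpha_r(A,m)\beta_r(x,z)$ with nonzero, nonnegative factors. We may assume $R\le D^{k+1}$. Scale the factors so that $\max\alpha_r=1$. Then $\beta_r\le C$.

Let $\bar\alpha_r(m)$ be the average of $\alpha_r(\cdot,m)$, and let $\bar\beta_r(x)$ be the average of $\beta_r(x,\cdot)$. Give the triple $(r,x,m)$ the weight

$$\omega(r,x,m)=\frac{\bar\alpha_r(m)\bar\beta_r(x)}{D^kE}.$$

The entries of the matrix are at most $C$. So each weight is at most $C/(D^kE)$, and the total weight is at most $C$.

For a triple of positive weight, draw $A$ with probability proportional to $\alpha_r(A,m)$. Independently, draw $z$ with probability proportional to $\beta_r(x,z)$. Let $\pi_{r,x,m}$ be the distribution of $(A[x],z_m)$ on $\Omega$.

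For a uniformly random row and column, $(A[x],z_m)$ is uniform on $\Omega$. Therefore $|\Omega|\sum\omega\,\pi_{r,x,m}(y,j)$ is the average of the entries with $(A[x],z_m)=(y,j)$. This average is within $\gamma_k$ of $f(y,j)$, and Lemma 2 gives

$$\sum_{r,x,m}\omega(r,x,m)\,\langle\Lambda,\pi_{r,x,m}\rangle\le-\frac1{2|\Omega|}. \tag{4}$$

Let $\zeta>0$ be a small constant. We divide the triples of positive weight into four classes.

*Class 1* consists of the triples with $\min\{\bar\alpha_r(m),\bar\beta_r(x)\}<D^{-k-2}$. Their total weight is at most $RCD^{-k-2}\le C/D$.

For every other triple, the distributions of $A$ and $z$ have density at most $CD^{k+2}$ with respect to the uniform distributions. Their entropies are thus within $\Delta=\ln(CD^{k+2})$ of the maximum. Write $\mathsf h$ for entropy in natural units, and $A_{-j}$ for the strings other than $A_j$. Then

$$\sum_{t\in[D]}\mathsf h(A_j(t)\mid A_{-j})\ \ge\ \mathsf h(A_j\mid A_{-j})\ \ge\ D\ln3-\Delta .$$

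Call position $t$ of string $j$ *biased for* $(r,m)$ if $\mathsf h(A_j(t)\mid A_{-j})<\ln3-\zeta$. Each string has at most $J=\Delta/\zeta$ biased positions. Similarly, call $m$ *biased for* $(r,x)$ if $\mathsf h(z_m)<\ln k-\zeta$. At most $J$ indices are biased for a given $(r,x)$.

*Class 2* consists of the remaining triples in which $m$ is unbiased, or in which $x_j$ is an unbiased position of string $j$ for some $j$. In the latter case, $y=A[x]$ satisfies $\mathsf h(y_j\mid y_{-j})\ge\ln3-\zeta$. Recall that $z_m$ is independent of $y$. By Pinsker's inequality, replacing $y_j$ by an independent uniform symbol changes $\pi_{r,x,m}$ by at most $\sqrt{2\zeta}$ in $\ell_1$-norm. The new distribution is constant on every line in direction $j$, so its inner product with $\Lambda$ is nonnegative. If $m$ is unbiased, we replace $z_m$ in the same way. In both cases,

$$\langle\Lambda,\pi_{r,x,m}\rangle\ge-\|\Lambda\|\sqrt{2\zeta}.$$

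In all triples that are left, $m$ and every $x_j$ are biased.

*Class 3* consists of those with $\bar\alpha_r(m)<(\zeta/J)\sum_{m'}\bar\alpha_r(m')$. For fixed $(r,x)$ there are at most $J$ of them, and together they weigh at most $\zeta\sum_{m'}\omega(r,x,m')$. The class therefore has weight at most $\zeta C$.

*Class 4* consists of the rest. For fixed $r$ there are at most $J/\zeta$ choices of $m$. For each of these there are at most $J^k$ choices of $x$. The class therefore has weight at most $CRJ^{k+1}/(\zeta D^kE)$.

On classes 1, 3, and 4 we use $\langle\Lambda,\pi_{r,x,m}\rangle\ge-\|\Lambda\|$. Then (4) yields

$$\frac1{2|\Omega|}\le C\|\Lambda\|\left(\frac1D+\sqrt{2\zeta}+\zeta+\frac{RJ^{k+1}}{\zeta D^kE}\right).$$

Choose $\zeta$ small enough in terms of $k$. For large $D$, the last term in parentheses is then bounded below by a positive constant. Since $J=O(\log D)$, the lemma follows. ∎

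## 4 Size of the Integer Hull

**Theorem 1** *Fix $N\ge3$. Every formulation that is exact for all monotone costs has size $\Omega((M/\log M)^N)$. In particular, the least size of a formulation that projects onto the integer hull of (1) lies between $\Omega((M/\log M)^N)$ and $O(M^N)$.*

**Proof:** We embed $H(n,D,D)$ with $D=\lfloor M/N^2\rfloor$. Take $k=n$ in (3), and write

$$g(y)=\sum_{1\le j<l\le n}g_{jl}(y_j,y_l).$$

Choose $G\ge1$ with $|g_{jl}|\le G$ for all $j,l$, and put $K=2GM^2$. Let $\langle i\rangle$ be the element of $[D]$ congruent to $i$ modulo $D$.

There are $D$ *probe* items, indexed by $[D]$. There is a *link* item $(j,l,t)$ for each $1\le j<l\le n$ and $t\in[D]$. Each supplier owns one *private* item. The remaining items, at least $nD$ in number, are *spare*.

Given a row $(A,m)$, define base costs as follows. In each case, $i$ is the supply of the supplier who delivers the item.

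- Probe $m$ costs $\mathbf 1[A_j(\langle i\rangle)=0]$ at supplier $j\ge1$, and 1 at supplier 0.
- The other probes and the spare items cost 0 everywhere.
- Link $(j,l,t)$ costs $G+g_{jl}(A_j(t),A_l(\langle i\rangle))$ at supplier $l$. It costs 0 at supplier $j$ if $\langle i\rangle\ne t$. In all other cases it costs $2G$.
- A private item costs 0 at its owner and $NK$ elsewhere.

The effective cost is the base cost plus $K/i$. A base cost varies with $i$ by at most $2G$, whereas $K/i-K/(i+1)>2G$ for $i<M$. So the effective costs are monotone.

Put $Z=NK+\binom n2G$. We claim that every allocation costs at least $Z$. Given an allocation, let $x_j=\langle\delta_j\rangle$ and $y=A[x]$. The terms $K/i$ contribute $K$ for each supplier who wins an item. If some supplier wins nothing, his private item has base cost $NK$. These two sources thus contribute at least $NK$ together. The link $(j,l,x_j)$ has base cost at least $G+g_{jl}(y_j,y_l)$ wherever it is bought. Probe $m$ has base cost at least $\min_j\mathbf 1[y_j=0]$. All base costs are nonnegative, so the total is at least $Z+\min_jf(y,j)\ge Z$.

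Given a column $(x,z)$, define an allocation as follows. Each probe $m'$ goes to supplier $z_{m'}$. Link $(j,l,t)$ goes to $l$ if $t=x_j$, and to $j$ otherwise. Private items go to their owners. Each supplier $j\ge1$ receives fewer than $D$ spare items, so that $\langle\delta_j\rangle=x_j$. Supplier 0 receives the rest.

This allocation does not depend on the row, and under row $(A,m)$ it costs exactly $Z+f(A[x],z_m)$. By Lemmas 1 and 3, the size $R$ of the formulation satisfies $R+1\ge c_n(D/\log D)^{N}$. The upper bound is Proposition 1. ∎

## 5 Formulations for Discount Bids

The costs in Section 4 do not come from discount bids. A formulation could therefore be far from the integer hull and still solve every discount auction. The next theorem limits the possible saving.

**Theorem 2** *Fix $N\ge3$, $\epsilon>0$, and $\bar\theta>0$. For all large $M$, every formulation that is exact for all discount bids with discounts at most $\bar\theta$ has size at least $M^{N-1-\epsilon}$.*

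We may assume $\bar\theta\le1/2$. In the construction, each item is *available* from certain suppliers only. Its list price elsewhere is set to more than twice the sum of all available list prices. An allocation is *admissible* if it buys every item where it is available. Every other allocation then costs more than every admissible one.

### 5.1 A Linear Cost Model

Let $I$ be a set of items. Each $m\in I$ has a real *slope* $q^m$, and a real *offset* $o_j^m$ for each supplier $j$ from whom it is available. Let $\phi_1,\dots,\phi_n$ be real functions on $\{0,\dots,|I|\}$. For an admissible allocation $\sigma$ of $I$ with supplies $\delta_j$, define

$$c_0^m=o_0^m,\qquad c_j^m=o_j^m+(j-q^m)\delta_j\quad(j\ge1),\qquad \Phi(\sigma)=\sum_{m\in I}c^m_{\sigma(m)}+\sum_{j=1}^n\phi_j(\delta_j). \tag{5}$$

**Lemma 4** *Add to $I$ one anchor item for each $j\ge1$, available from $j$ only. For every $\gamma>0$, there are a number $K$ and discount bids with discounts at most $\bar\theta$ such that every admissible allocation costs within $\gamma$ of $K+\Phi(\sigma)$, where $\sigma$ is its restriction to $I$.*

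**Proof:** Constants can be absorbed in $K$, so assume $\phi_j(0)=0$. Choose an integer $\kappa$ such that $\tilde q^m=q^m+\kappa\ge1$ for all $m$. Put $\tilde\phi_j(s)=\phi_j(s)+(j+\kappa)s^2$. Then

$$\Phi(\sigma)=\sum_mo^m_{\sigma(m)}-\sum_{m:\,\sigma(m)\ne0}\tilde q^m\delta_{\sigma(m)}+\sum_{j\ge1}\tilde\phi_j(\delta_j).$$

Let $W$ be large and $\eta>0$ small. Supplier 0 gives no discount and quotes $Q_0^m=\tilde q^m/\eta+o_0^m$. Supplier $j\ge1$ quotes $W/\eta$ for his anchor and $Q_j^m=\tilde q^m/\eta+o_j^m+W$ for $m\in I$. His discounts are

$$\theta_j^{s+1}=\eta\,t_j(s),\qquad t_j(s)=s-\tilde\phi_j(s)/W\qquad(0\le s\le|I|),$$

and they stay constant for larger supplies.

In an admissible allocation, supplier $j\ge1$ wins $\delta_j+1$ items. His anchor costs $W/\eta-W\delta_j+\tilde\phi_j(\delta_j)$. Each of his other items $m$ costs

$$\frac{\tilde q^m}{\eta}+o_j^m+W-\tilde q^m\delta_j+\left(\frac{\tilde q^m\tilde\phi_j(\delta_j)}{W}-\eta\,t_j(\delta_j)(o_j^m+W)\right).$$

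The $\delta_j$ summands $W$ cancel the term $-W\delta_j$. With $K=(nW+\sum_m\tilde q^m)/\eta$, the total cost is $K+\Phi(\sigma)$ plus the terms in parentheses. These add up to at most $\gamma$ in absolute value if we first take $W$ large and then $\eta$ small. The same choices make each $t_j$ increasing, all list prices positive, and all discounts at most $\bar\theta$. ∎

### 5.2 Encoding Functions of Two Supplies

A *scope* is a tuple of integers $(j,l,a,b)$ with $1\le j<l\le n$ and $1\le a,b\le B$. Given a list $\mathcal S$ of $h\ge1$ scopes, we consider functions on $\{0,\dots,P-1\}^n$ of the form

$$F(\xi)=\sum_{j=1}^nF_j(\xi_j)+\sum_{S=(j,l,a,b)\in\mathcal S}\psi_S(a\xi_j+b\xi_l), \tag{6}$$

where the tables $F_j$ and $\psi_S$ are arbitrary.

**Lemma 5** *There is $M_0=O(hB^2P)$ such that, for every $M\ge M_0$, there are allocations $\sigma_\xi$ of $M$ items, independent of the tables, with the following property. For every $F$ of the form (6) and every $\gamma>0$, there are discount bids with discounts at most $\bar\theta$, and numbers $K$ and $\mu>0$, such that*

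$$\left|\frac{\mathrm{cost}(\sigma_\xi)-K}{\mu}-F(\xi)\right|\le\gamma\quad\forall\xi,\qquad\quad \frac{\mathrm{cost}(\sigma)-K}{\mu}\ge\min F-\gamma\quad\forall\sigma .$$

**Proof:** We work in the model (5). The items come in groups called *ladders*. Let $T$ be the total number of ladder items, and write $\delta_j=T+\xi_j$ for $j\ge1$. Assume for now that $0\le\xi_j<P$ for all $j$.

A ladder has parameters $(j,l,a,b)$, where $1\le j<l\le n$ and $a,b$ are integers with $a+b>0$. It carries a table $\psi$, extended by zero to all integers. Put

$$V=(|a|+|b|)P,\qquad \rho=\frac{l-j}{a+b},\qquad \ell=a\xi_j+b\xi_l .$$

The ladder has one item for each integer $e$ with $-V<e\le V$. This item is available from $j$ and $l$ only, and has slope $q=j+\rho a$. Thus $j-q=-\rho a$ and $l-q=\rho b$. Choose its offsets so that its two costs are

$$c_j=\rho(\tau_e-a\xi_j),\qquad c_l=\rho b\xi_l,\qquad\text{where}\quad \tau_e=e-\tfrac12+\frac\mu\rho\big(\psi(e)-\psi(e-1)\big).$$

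Take $\mu>0$ so small that $e-1<\tau_e<e$ in all ladders. We have $c_j-c_l=\rho(\tau_e-\ell)$. So $j$ is the cheaper supplier exactly when $e\le\ell$, whatever the table is. If every item goes to its cheaper supplier, the ladder costs

$$2V\rho b\xi_l+\rho\sum_{e=-V+1}^{\ell}(\tau_e-\ell)=2V\rho b\xi_l-\frac\rho2(\ell+V)^2+\mu\big(\psi(\ell)-\psi(-V)\big).$$

This equals $\mu\psi(\ell)-\rho ab\,\xi_j\xi_l$ plus terms that each depend on at most one variable.

For each scope $S=(j,l,a,b)$, we use $2(a+b)$ ladders with parameters $(j,l,a,b)$ and $ab$ ladders with parameters $(j,l,2,-1)$. One ladder of the first kind carries $\psi_S$. All the others carry the zero table. The coefficient of $\xi_j\xi_l$ is then

$$-2(a+b)\frac{(l-j)ab}{a+b}+2ab(l-j)=0 .$$

In total there are $T\le22hB^2P$ ladder items.

For each $j\ge1$, add $T+P$ *fillers* with slope $j$ and zero offsets, available from $j$ and 0. In (5), a filler costs zero at both suppliers. Pad the instance to $M-n$ items with items of zero offset that are available from supplier 0 only.

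The allocation $\sigma_\xi$ sends ladder item $e$ to $j$ if $e\le\ell$, and to $l$ otherwise. Each supplier $j\ge1$ now has at most $T$ items. He receives enough of his fillers to reach $T+\xi_j$, and supplier 0 receives the rest. This allocation does not depend on the tables.

For $0\le\xi_j<P$, let $\phi_j(T+\xi_j)$ be $\mu F_j(\xi_j)$ minus the one-variable terms in $\xi_j$ left over from the ladders. Constant terms are charged to $\phi_1$. Then $\Phi(\sigma_\xi)=\mu F(\xi)$. No admissible allocation with the same supplies has smaller $\Phi$, since $\sigma_\xi$ buys every item at a cheapest supplier. Outside the range $T\le\delta_j<T+P$, let $\phi_j$ be a constant so large that $\Phi\ge\mu\max F$ there.

Finally, add the anchors and apply Lemma 4 with accuracy $\mu\gamma$. ∎

### 5.3 Proof of Theorem 2

Fix an integer $t\ge2$, and let $k=nt-1$. A column of $H(k,D,1)$ consists of $nt$ variables, namely $x_1,\dots,x_k\in[D]$ and $z\in[k]$. Assign $t$ of these variables to each supplier $j\ge1$. For large $D$, we can also assign distinct primes in $(D,2D]$ to the variables.

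Put $P=(2D)^t$. We decode $\xi\in\{0,\dots,P-1\}^n$ as a column. A variable with supplier $j$ and prime $p$ is read from $\xi_j\bmod p$, using a fixed map from the residues onto the range of the variable. By the Chinese remainder theorem, every column is the decoding of some $\xi$.

For a row $A$, let $F(\xi)=f(A[x],z)\ge0$, where $(x,z)$ is the decoding of $\xi$. By (3), $F$ is a sum of terms that each depend on at most two decoded variables. If these belong to the same supplier $j$, the term is a function of $\xi_j$. Otherwise they belong to suppliers $j<l$ and have distinct primes $p,p'$. The integer $p'\xi_j+p\xi_l$ determines both $\xi_j\bmod p$ and $\xi_l\bmod p'$. So the term is a table with scope $(j,l,p',p)$.

Hence $F$ has the form (6), with $B=2D$ and a list of at most $(nt)^2$ scopes that does not depend on $A$. Lemma 5 requires $O(D^{t+2})$ items. For a given large $M$, we can thus take $D=\Theta(M^{1/(t+2)})$.

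Apply Lemma 5 to each row with $\gamma=\gamma_k/2$, and let $Z=K-\mu\gamma$. Then $Z$ is at most the optimal cost, and $(\mathrm{cost}(\sigma_\xi)-Z)/\mu$ is within $\gamma_k$ of $F(\xi)$. Keep one $\xi$ for each column. Scaling rows by positive numbers preserves nonnegative rank. By Lemmas 1 and 3, the size $R$ of the formulation satisfies

$$R+1\ \ge\ c_k\frac{D^{nt-1}}{(\log D)^{nt}}\ =\ M^{\frac{nt-1}{t+2}-o(1)} .$$

The fraction in the exponent tends to $n=N-1$ as $t$ grows. ∎

### 5.4 Consequences for Cuts and Branching

The further cuts proposed in [12] are cover inequalities for the multiple choice knapsack $\sum_iv_j^i\le1$, $\sum_{j,i}iv_j^i=M$. Its solutions are the paths in an acyclic network whose nodes record a supplier and a partial sum of supplies. This network has $O(NM^2)$ arcs. Thus the relaxation of (1), the cuts (2), and *all* valid inequalities of the knapsack together have a formulation of size $O(NM^2)$. By Theorem 2, for $N\ge4$ and large $M$ it fails on some auction with arbitrarily small discounts.

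The bounds also apply to a branching scheme fixed before the bids. Suppose that it has $T$ leaves, each with an LP relaxation of at most $R$ inequalities. Suppose also that every allocation is feasible in some leaf, and that the least leaf value is always the optimal cost. The proof of Lemma 1 applies to each leaf separately. So $T(R+1)$ obeys the bound of Theorem 1 for monotone costs and that of Theorem 2 for discount bids.

## 6 Complexity of the Winner Determination Problem

Theorems 1 and 2 do not restrict algorithms that choose cuts or branches after reading the bids. For three suppliers, Lemma 5 gives a conditional bound against all algorithms.

Discount bids have *precision* $L\ge\log_2 M$ if the list prices are at most $2^L$, and all list prices and discounts have a common denominator of at most $2^L$. SETH [11] states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\epsilon)\nu})$.

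**Theorem 3** *Fix $0<\epsilon<1$, and consider discount bids of precision $L$.*

1. *For fixed $N\ge3$, the WDP can be solved in time $(M^{N-1}+M^{2+\epsilon})L^{O(1)}$.*
2. *Under SETH, the WDP with three suppliers cannot be solved in time $M^{2-\epsilon}L^{O(1)}$.*

**Proof:** (1) Scale the list prices and the factors $1-\theta_j^i$ to positive integers. Let the integer $U=2^{O(L)}$ bound all effective costs. Fix a supply vector $\delta$, and let $d_j$ be the scaled factor of supplier $j$, with $d_j=1$ if $\delta_j=0$. By transportation duality, the least cost for $\delta$ is the maximum of the concave function

$$\Gamma(\lambda)=\sum_j\delta_j\lambda_j+\sum_m\min_j(d_jQ_j^m-\lambda_j).$$

There is a maximizer in $[0,U]^N$. Indeed, a common shift makes $\max_j\lambda_j=U$ without changing $\Gamma$, and raising the negative coordinates to zero then changes none of the minima.

If some coordinates are fixed to integers, the maximum over the others in this box is attained at integers, by total unimodularity. This partial maximum is concave in the fixed coordinates. Nested binary search therefore maximizes $\Gamma$ with $O(L^N)$ evaluations at integer points.

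To evaluate $\Gamma$, we need, for each $j$, the number and the total list price of the items satisfying

$$d_jQ_j^m-\lambda_j+j/N<d_lQ_l^m-\lambda_l+l/N\qquad\forall\,l\ne j .$$

The fractions break ties, so equality never occurs. After division by $d_l$, each condition says that a query point in a plane lies below the line $Y=Q_l^m-Q_j^mX$. These lines do not depend on $\delta$ or $\lambda$.

We use the standard multilevel range searching structure [5]. For any constant $r$ and any $M$ lines, one can divide the plane in $O(M)$ operations into at most $cr^2$ possibly unbounded triangles, each with its interior crossed by at most $M/r$ lines [4]. Here $c$ is an absolute constant. To handle $s$ conditions, apply this to the lines of the first condition. For each triangle, recurse with $s$ conditions on the items whose lines cross it, and with $s-1$ conditions on those whose lines pass above it. When $s=0$, store the count and the sum.

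The preprocessing time satisfies

$$T_s(M)\le cr^2\big(T_s(M/r)+T_{s-1}(M)\big)+O(M),\qquad T_0(M)=O(M).$$

If $r^\epsilon>2c$, this gives $T_s(M)=O(M^{2+\epsilon})$. A query visits $O(\log^sM)$ nodes. Each of the $O(M^{N-1})$ supply vectors is thus evaluated in time $L^{O(1)}$. For the best one, we recover an allocation by $M$ shortest path augmentations, in time $M^2L^{O(1)}$.

(2) Take a $k$-CNF formula on $\nu$ variables, and fix an integer $t\ge8k/\epsilon$. Split the variables into $2t$ blocks, each with at most $D=2^{\lceil\nu/(2t)\rceil}$ assignments. Give $t$ blocks to supplier 1 and $t$ blocks to supplier 2. Decode the blocks from $(\xi_1,\xi_2)$ with distinct primes, as in Section 5.3. Let $F(\xi)$ be the number of violated clauses.

Group the clauses by the set of at most $k$ blocks that they meet. For one such set, let $b$ be the product of its primes at supplier 1, and $a$ the product of its primes at supplier 2. These numbers are coprime, so $a\xi_1+b\xi_2$ determines all blocks in the set. Hence $F$ has the form (6), with a constant number of scopes, $B=(2D)^k$, and $P=(2D)^t$.

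Apply Lemma 5 with $\gamma=1/3$ and $\bar\theta=1/2$. It gives an auction with $M=\Theta(D^{t+2k})$ items whose optimal cost determines the integer $\min F$. The tables have integer values bounded by a polynomial in $\nu$. In the proofs of Lemmas 4 and 5, we can therefore take $1/\mu$, $\kappa$, the penalty constant, $W$, and $1/\eta$ to be integers bounded by a polynomial in $M$. The only other denominators are 2 and the constantly many numbers $a+b$. So the precision is $O(\log M)$, and the bids can be written down in time $M\nu^{O(1)}$.

An algorithm as in the statement would then decide the formula in time

$$2^{(1-\epsilon/2)(1+2k/t)\nu}\,\nu^{O(1)}\le2^{(1-\epsilon/4)\nu}\,\nu^{O(1)} .$$

This holds for every $k$, contradicting SETH. ∎

## 7 Conclusions and Future Work

For a fixed number $N\ge3$ of suppliers, the integer hull of the WDP needs $M^N$ inequalities up to logarithmic factors. Neither valid inequalities nor auxiliary variables describe it much more compactly than a list of all supply vectors. Requiring exactness only for discount bids saves at most a factor $M^{1+\epsilon}$. These bounds concern exact solution with many items, so they are consistent with the good behavior observed in [12] on auctions with at most 15 items. Three questions remain open.

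- *The exponent for discount bids:* Theorem 2 and Proposition 1 place it between $N-1$ and $N$. We have not determined it.
- *Logarithmic factors:* The loss of $(\log M)^N$ in Theorem 1 comes from the entropy argument. We do not know whether the integer hull needs $\Omega(M^N)$ inequalities.
- *Running time with more suppliers:* The encoding of Section 5.3 also expresses minimum-weight clique problems. The subcubic algorithm for all-pairs shortest paths [1] beats exhaustive search for these, so they give no evidence that the exponent $N-1$ in Theorem 3 is optimal for $N\ge4$.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4):34, 2016.

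[4] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry*, 9:145–158, 1993.

[5] B. Chazelle, M. Sharir, and E. Welzl. Quasi-optimal upper bounds for simplex range searching and new zone theorems. *Algorithmica*, 8:407–429, 1992.

[6] M. Conforti, M. Di Summa, and Y. Faenza. Balas formulation for the union of polytopes is optimal. *Mathematical Programming*, 180:311–326, 2020.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2):17, 2015.

[8] J. Gajarský, P. Hliněný, and H. R. Tiwary. Parameterized extension complexity of independent set and related problems. arXiv:1511.08841, 2015.

[9] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5):1835–1869, 2016.

[10] D. R. Goossens, A. J. T. Maas, F. C. R. Spieksma, and J. J. van de Klundert. Exact algorithms for procurement problems under a total quantity discount structure. *European Journal of Operational Research*, 178(2):603–626, 2007.

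[11] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[12] S. Kameshwaran, L. Benyoucef, and X. Xie. Discount auctions for procuring heterogeneous items. Research report, INRIA, December 2006. HAL inria-00122327v1.

[13] S. Kameshwaran, L. Benyoucef, and X. Xie. Branch-and-cut algorithms for winner determination in discount auctions. *Algorithmic Operations Research*, 2(2), 2007.

[14] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, pages 567–576, 2015.

[15] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6):41, 2017.

[16] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings of STOC*, pages 1–9, 1973.

[17] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
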